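# Sequential Empirical Process of Independence Indexed by Two Donsker Classes

Claude

*Autonomous unpublished manuscript*

*We study the sequential empirical process of independence of two random elements, indexed by two suitably measurable classes of centred square integrable functions. Under independence, we find necessary and sufficient conditions on one class for the process to converge to a Kiefer–Müller field whichever Donsker class is taken as the other. We do the same when the other class ranges over the $L_{2,1}$-bounded, or the uniformly bounded, Donsker classes. The conditions remain sufficient for joint laws having a bounded density with respect to the product of their marginals.*

*Keywords: sequential empirical processes, independence, Donsker classes, multiplier central limit theorem, Kiefer–Müller field.*

## 1. Introduction and preliminaries

Let $(X_k,Y_k)$, $k\ge1$, be independent pairs with values in $\mathfrak X\times\mathfrak Y$, common law $H$ and marginal laws $P$ and $Q$. The hypothesis of independence is $\mathcal H: H=P\times Q$. Denote by $H_n,P_n,Q_n$ the empirical measures of the first $n$ observations, and put $(f\otimes g)(x,y)=f(x)g(y)$. For classes $\mathcal F\subset\mathcal L_2(P)$ and $\mathcal G\subset\mathcal L_2(Q)$, dependence is measured and estimated by

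$$\Lambda(f,g)=H(f\otimes g)-Pf\,Qg,\qquad \Lambda_n(f,g)=H_n(f\otimes g)-P_nf\,Q_ng .$$

The sequential empirical process of independence is

$$\Delta_n(s;f,g)=n^{-1/2}\lfloor ns\rfloor\,(\Lambda_{\lfloor ns\rfloor}-\Lambda)(f,g),\qquad (s;f,g)\in\mathcal D=[0,1]\times\mathcal F\times\mathcal G, \tag{1}$$

with value zero for $s<1/n$. Adding constants to $f$ or $g$ does not change (1), so we take the classes to be *centred*: $Pf=Qg=0$.

Abdushukurov and Kakadjanova [1, 2] treated the case in which $Y_k$ is the indicator of one event, so that $\mathcal G$ is a single bounded function. A version with covariates is given in [3]. Theorem 3.2 of [2] gives weak convergence of the normalized process (1) when $\mathcal F$ has finite bracketing entropy integrals.

For two general classes and $s=1$, van der Vaart and Wellner [4, Section 3.8] prove convergence assuming that $\mathcal F\otimes\mathcal G=\{f\otimes g\}$ is a Donsker class. This does not follow from the Donsker property of the factors, even under $\mathcal H$. Ledoux and Talagrand [5] showed that multiplication by one independent variable $g(Y)$ preserves the central limit theorem in all Banach spaces exactly when

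$$\|g\|_{2,1}=\int_0^\infty \sqrt{Q(|g|>t)}\,dt<\infty .$$

Han and Wellner [6] sharpened the corresponding inequalities for one multiplier. The results of [4, Sections 2.9, 2.10] cover products of two Donsker classes under $\mathcal H$ if both envelopes lie in $L_{2,1}$, or if both classes satisfy the uniform entropy condition with square integrable envelopes. Mendelson [7] bounds product processes without independence. His bounds use moments of order above four and chaining functionals that need not be finite for Donsker classes.

Here we determine all classes $\mathcal G$ that can replace the single event of [2] when $\mathcal F$ is an arbitrary Donsker class. Let $\varepsilon_k$ be independent random signs, independent of the data. Split the positive integers into consecutive blocks $D_0,D_1,\dots$ with $|D_i|=4^i$, and define

$$M(\mathcal G)=E\sup_{g\in\mathcal G}\sum_{i\ge0}2^{-i}\max_{k\in D_i}|g(Y_k)|,\qquad
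T(\mathcal G)=\sup_{n}\ \sup_{a_1^2+\dots+a_n^2\le1}E\sup_{g\in\mathcal G}\Big|\sum_{k\le n}a_k\varepsilon_kg(Y_k)\Big| . \tag{2}$$

Theorem 3.2 below shows that, under $\mathcal H$, process (1) converges for every Donsker class $\mathcal F$ if and only if $\mathcal G$ is Donsker and both quantities in (2) are finite. If $\mathcal F$ is required to be bounded in $L_{2,1}$, the condition on $T$ disappears. If $\mathcal F$ is required to be uniformly bounded, the exact condition is that $\mathcal G$ be Donsker and bounded in $L_{2,1}$. These statements extend the theorem of [5] from one multiplier to a class of multipliers. Necessity always refers to convergence for all $\mathcal F$ of the given kind; we do not characterize individual pairs $(\mathcal F,\mathcal G)$.

Throughout, classes are *admissible*: they have the form $\{f_\theta\}$, where $\theta$ ranges over a standard Borel space and $(\theta,x)\mapsto f_\theta(x)$ is jointly measurable. Countable classes are admissible. An admissible class depends on $x$ through one real measurable function, so we may take $\mathfrak X$ and $\mathfrak Y$ to be standard Borel. The suprema below are then universally measurable.

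The letter $C$ denotes absolute constants, $[n]=\{1,\dots,n\}$, and a maximum over the empty set is zero. For any class, put $\mathcal F_\delta=\{f-f':f,f'\in\mathcal F,\ \|f-f'\|_2\le\delta\}$ and

$$\kappa_n(\mathcal F)=n^{-1/2}E\sup_{f\in\mathcal F}\Big|\sum_{k\le n}\varepsilon_kf(X_k)\Big|,\qquad \kappa=\limsup_n\kappa_n,\qquad \kappa^*=\sup_n\kappa_n .$$

For product classes these quantities refer to $P\times Q$ unless stated otherwise. Besides the symmetrization, contraction and Lévy inequalities [8], we use the following results.

**(A)** [4, Sections 1.5, 2.1, 2.3 and Theorem 2.12.1]. A centred Donsker class is totally bounded in $L_2$, is strong Glivenko–Cantelli, has an integrable envelope, and satisfies $\kappa^*(\mathcal F)<\infty$ and $\kappa(\mathcal F_\delta)\to0$ as $\delta\to0$. The sequential empirical process of any Donsker class converges weakly to a tight Kiefer–Müller field. An $L_2$-bounded class is Donsker if for each $\eta>0$ there is a measurable map $\pi:\mathcal F\to\mathcal L_2$ with finitely many values and $\kappa(\{f-\pi f\})\le\eta$.

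**(B)** The majorizing measure theorem [9, Theorem 2.4.1]. Let $\mathcal F$ be centred, and let $w(\mathcal F)<\infty$ be the expected supremum norm of the separable $P$-Brownian bridge on $\mathcal F$. There are partitions $\mathcal A_l$ of $\mathcal F$, $l\ge1$, into at most $2^{2^l}$ cells such that
$$\sup_f\sum_l2^{l/2}\operatorname{diam}A_l(f)\le Cw(\mathcal F).$$
Here $A_l(f)$ is the cell containing $f$, and diameters are taken in $L_2$.

**(C)** Talagrand's inequality [10, Theorem 3.1.1]. Let a set $A$ have product probability at least $1/2$. With probability at least $1-4\cdot2^{-m}$, a random point $z$ admits $z',z''\in A$ with $\#\{k:z_k\notin\{z'_k,z''_k\}\}\le m$.

**(D)** Bernstein's inequality applied to Yurinskii's martingale [8, Lemma 6.16]. If $\xi_k$ are independent random vectors with $\|\xi_k\|\le\tau$ and $\sum E\|\xi_k\|^2\le m\tau^2$, then $\|\sum\xi_k\|\le E\|\sum\xi_k\|+Cm\tau$ with probability at least $1-e^{-m}$.

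## 2. Uniform multiplier inequality

In this section $\mathcal H$ holds, and $\mathcal G$ is a class with $0<M=M(\mathcal G)<\infty$. Its envelope $G=\sup_g|g|$ satisfies

$$QG\le M,\qquad \|G\|_2\le4M,\qquad M\le4\|G\|_{2,1}. \tag{3}$$

The first inequality comes from the term $i=0$ in (2). For the second, Markov's inequality gives $\prod_i(1-Q(G>2^{i+1}M))^{4^i}\ge1/2$. Hence $\sum_i4^iQ(G>2^{i+1}M)\le\log2$ and $QG^2\le(4+16\log2)M^2$. The third inequality holds for any class. It follows by integrating $\sum_i2^{-i}\min(1,4^iq)\le4\sqrt q$ with $q=Q(G>t)$.

For $d\in\mathcal L_2(P)$ and $j\in\mathbb Z$ write

$$N(d)=\kappa^*(\{d\}\otimes\mathcal G),\qquad L_j(g)=\{k\le n:2^j<|g(Y_k)|\le2^{j+1}\}.$$

The first lemma explains the role of $M$. Its decoupling step adapts the splitting of coordinates used by van den Berg and Kesten [11].

**Lemma 2.1.** *For $J\subset[n]$, let $\nu_J\ge0$ be a universally measurable function of $(X_k)_{k\in J}$, with $\nu_\emptyset=0$. Suppose that $K>0$, $t_0\ge0$ and*

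$$\mathbb P\Big(\max_{J\subset\{k\le n:\,Y_k\in B\}}\nu_J>t\Big)\le K^2Q(B)/t^2 \tag{4}$$

*for all measurable $B$ and all positive $t\ge t_0$. Let $S$ be a uniformly distributed subset of $[n]$, independent of the data. Then*

$$E\sup_g\sum_j2^j\nu_{L_j(g)\cap S}\le12KM+8t_0E\max_{k\le n}G(Y_k).$$

*Proof.* By scaling, assume $K=1$. Given $g$, group the indices $j$ with $\nu_{L_j(g)\cap S}>0$ according to the integer $i$ for which $\nu_{L_j(g)\cap S}\in(2^{-i},2^{1-i}]$. Let $J_i=L_j(g)\cap S$, where $j$ is the largest index in group $i$. The sets $J_i$ are disjoint, and group $i$ contributes at most $4\cdot2^{-i}\min_{k\in J_i}|g(Y_k)|$. The groups with $2^{-i}<t_0$ contribute at most $8t_0\max_kG(Y_k)$ in total.

Fix a finite set $\mathcal I$ of integers $i$ with $2^{-i}\ge t_0$, and put

$$\Xi=\sup_g\max_{(J_i)}\sum_{i\in\mathcal I}2^{-i}I(\nu_{J_i}>2^{-i})\min_{k\in J_i}|g(Y_k)|.$$

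The maximum is over pairwise disjoint subsets of $S$, and empty sets contribute zero. By monotone convergence it suffices to prove $E\Xi\le3M$.

*Step 1: independent samples for different $i$.* In $\Xi$, index $k$ is available with probability $1/2$ and carries the same pair $Z_k=(X_k,Y_k)$ for every $i$. We change the indices one at a time. After the change, $k$ is always available and carries an independent copy $Z_k^i=(X_k^i,Y_k^i)$ when placed in $J_i$.

Condition on everything attached to the other indices. Let $\psi$ be the supremum over configurations that do not use $k$. Let $\psi_i(z)$ be the supremum over those in which $k$ belongs to $J_i$ and carries $z$. For $t\ge\psi$ put $p_i=\mathbb P(\psi_i(Z_k)>t)$. Before the change, the full supremum exceeds $t$ with probability at most $\frac12\min(1,\sum p_i)$. After the change, this probability is

$$1-\prod_i(1-p_i)\ge1-e^{-\sum p_i}\ge\tfrac12\min\Big(1,\sum_ip_i\Big). \tag{5}$$

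For $t<\psi$ both probabilities equal one. Thus no change decreases the expectation. Making all the changes and then dropping disjointness gives

$$E\Xi\le E\sup_g\sum_{i\in\mathcal I}2^{-i}b_i(|g|),\qquad b_i(\varphi)=\max\Big\{\min_{k\in J}\varphi(Y_k^i):\ \nu_J(X^i)>2^{-i}\Big\}.$$

The random functionals $b_i$ are independent. For $\varphi\ge0$ and $t\ge0$, assumption (4) gives $\mathbb P(b_i(\varphi)>t)\le\min(1,4^iQ(\varphi>t))$. Hence the terms with $i<0$ contribute at most $\sum_{i<0}2^iQG\le M$. For $i\ge0$, the elementary inequality (5) gives

$$Eb_i(\varphi)\le2E\max_{k\in D_i}\varphi(Y'_k), \tag{6}$$

where $(Y_k')$ is a new independent sample from $Q$.

*Step 2: comparison with block maxima.* For $i\ge0$ we replace $b_i(|g|)$ by $2\max_{D_i}|g(Y_k')|$, one $i$ at a time. Condition on the variables in the other terms, and call the sum of those terms $R(g)$. Put

$$R^*=\sup_gR(g)<\infty,\qquad \varphi(y)=\sup_g\big(R(g)+2^{-i}|g(y)|\big)-R^*\ge0.$$

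A supremum of minima is at most the minimum of the suprema, so

$$\sup_g\big(R(g)+2^{-i}b_i(|g|)\big)-R^*\le b_i(\varphi).$$

Since $2(R(g)-R^*)\le R(g)-R^*$, we also have

$$2\max_{D_i}\varphi(Y'_k)\le\sup_g\Big(R(g)+2^{1-i}\max_{D_i}|g(Y_k')|\Big)-R^* .$$

By (6), no replacement decreases the expectation. The terms with $i\ge0$ therefore contribute at most $2M$. Lemma 2.1 is proved. □

**Lemma 2.2.** *Let $d\in\mathcal L_2(P)$, let $m,n\ge1$ be integers, and put $\tau=M\|d\|_2\sqrt{n/m}$. With probability at least $1-6\cdot2^{-m}$, every $g\in\mathcal G$ admits a set $I\subset[n]$ with $|I|\le20m$ and*

$$\sum_j2^j\max_{k\in L_j(g)\setminus I}|d(X_k)|\le C\tau, \tag{7}$$

$$\Big|\sum_{k\in[n]\setminus I}\varepsilon_kd(X_k)g(Y_k)\Big|\le\sqrt n\,N(d)+Cm\tau . \tag{8}$$

*Proof.* We may assume $\|d\|_2=1$. We first show that, with probability at least $1/2$, every $g$ satisfies (7) with some set of size at most $8m$.

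For this purpose relabel the pairs so that $|d(X_k)|$ is nonincreasing. The $Y_k$ remain independent with law $Q$. The deterministic set function $\nu_J=\max_{i\le n}(|J\cap[i]|/i)^{1/2}$ is subadditive. It satisfies (4) with $K=1$ and $t_0=0$, by Doob's inequality for the reverse martingale $Q_i(B)$. Put

$$u_j(g)=\max_{i\le n}i^{-1}\#\{k\le i:|g(Y_k)|>2^j\}.$$

Then $\sqrt{u_j}\le\sum_{j'\ge j}(\nu_{L_{j'}\cap S}+\nu_{L_{j'}\setminus S})$. Lemma 2.1, applied to $S$ and to its complement, gives $E\sup_g\sum_j2^j\sqrt{u_j(g)}\le48M$. Thus, with probability at least $1/2$,

$$\sup_g\sum_j2^j\sqrt{u_j(g)}\le192M,\qquad \sum_{k\le n}d(X_k)^2\le4n .$$

Work on this event and fix $g$. For $v\in\{1,\frac12,\frac14,\dots\}$, let $U_v$ be the union of the nonempty sets $L_j(g)$ with $v/2<u_j\le v$. Considering the least such $j$ shows that $|U_v\cap[i]|\le vi$ for every $i$. Take

$$I=\bigcup_v\{k\in U_v:\ m\,d(X_k)^2>vn\}.$$

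Each set $\{k:m\,d(X_k)^2>vn\}$ is an initial segment of $[n]$. Therefore

$$|I|\le\sum_k\ \sum_{v<m\,d(X_k)^2/n}v\le\frac{2m}n\sum_kd(X_k)^2\le8m .$$

For $k\in L_j(g)\setminus I$ we have $|d(X_k)|\le\sqrt{2u_jn/m}$, which gives (7).

Now apply (C) to the set of samples with the property just proved. For a given $g$, remove the exceptional sets belonging to $z'$ and $z''$, together with the indices at which $z$ agrees with neither. The left side of (7) for $z$ is then at most the sum of those for $z'$ and $z''$. So, with probability at least $1-4\cdot2^{-m}$, every $g$ satisfies (7) with a set of size at most $17m$.

Finally, let $I^0=\{k\le n:|d(X_k)|G(Y_k)>4\tau\}$. By (3), $E|I^0|\le m$, so Chernoff's bound gives $\mathbb P(|I^0|>3m)\le e^{-m}$. By (D), (3) and contraction, with probability at least $1-e^{-m}$,

$$\sup_g\Big|\sum_{k\notin I^0}\varepsilon_kd(X_k)g(Y_k)\Big|\le\sqrt n\,N(d)+Cm\tau .$$

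Removing $17m$ further terms changes this sum by at most $68m\tau$. The union of $I^0$ and the set found above therefore satisfies both (7) and (8). Lemma 2.2 is proved. □

**Definition 2.1.** *A chain of size $\gamma>0$ for $\mathcal F$ is a sequence of maps $f\mapsto f_l\in\mathcal L_2(P)$, $l\ge0$, Borel in the parameter, such that $f_0=0$, the $l$-th map has at most $2^{2^l}$ values, and*

$$\sup_{f\in\mathcal F}\sum_{l\ge0}2^{l/2}\|f-f_l\|_2\le\gamma .$$

The functions $f_l$ need not belong to $\mathcal F$. The increments $d_l=d_l(f)=f_l-f_{l-1}$ satisfy $\sum_{l\ge1}2^{l/2}\|d_l\|_2\le3\gamma$. The vector $(f_1,\dots,f_l)$ has at most $2^{2^{l+1}}$ values.

Call a map $r:J\to\{0,1,\dots\}$ *sparse* if $\#\{k\in J:r(k)\le l\}\le640\cdot2^l$ for all $l$. Given a chain, define

$$\nu_J=\sup_{f,\ r\text{ sparse}}\Big(\sum_{k\in J}|f-f_{r(k)}|(X_k)-10\sum_{l\ge1}2^l\max_{k\in J:\,r(k)\ge l}|d_l(X_k)|\Big)_+ . \tag{9}$$

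The next proof uses stopped chaining, as in Ossiander [12], and the separation of a part controlled by absolute values, as in Giné and Zinn [13] and Talagrand [14]. The subtracted term in (9) lets us control one and the same set function at all sample sizes.

**Lemma 2.3.** *Let $\kappa(\mathcal F)<\infty$ and let $\mathcal F$ have a chain of size $\gamma$. There is $t_0<\infty$, not depending on $n$, such that the functions (9) satisfy (4) with $K=C(\kappa(\mathcal F)+\gamma)\sqrt n$.*

*Proof.* Let $V_n=\max_{J\subset[n]}\nu_J$ and $\tau_l=\sqrt n\,2^{-l/2}\|d_l\|_2$. Let $\rho(x)=\rho_f(x)$ be the least $l\ge0$ such that $|d_{l+1}(x)|>\tau_{l+1}$ or $2^l\ge n$. Then $P(\rho=l)\le2^{l+1}/n$.

We have $f_\rho=\sum_{l\ge1}d_lI(\rho\ge l)$. The $l$-th summand is determined by $(f_1,\dots,f_l)$, is bounded by $\tau_l$, and has $L_2$-norm at most $\|d_l\|_2$. Let $u\ge1$. By Bernstein's inequality and a union bound, with probability at least $1-Ce^{-u}$,

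$$\Big|\sum_{k\le n}\varepsilon_kd_l(X_k)I(\rho(X_k)\ge l)\Big|\le Cu\sqrt n\,2^{l/2}\|d_l\|_2\quad\text{for all }f\text{ and }l .$$

Hence $E\sup_f|\sum_k\varepsilon_kf_\rho(X_k)|\le C\gamma\sqrt n$. By the Cauchy–Schwarz inequality,

$$nP|f-f_\rho|\le n\sum_l\|f-f_l\|_2\sqrt{2^{l+1}/n}\le\gamma\sqrt{2n}.$$

Symmetrization and contraction now give, for all $n$ at least some $n_0$,

$$E\sup_f\sum_{k\le n}|f-f_\rho|(X_k)\le\gamma\sqrt{2n}+4E\sup_f\Big|\sum_{k\le n}\varepsilon_k(f-f_\rho)(X_k)\Big|\le C(\kappa(\mathcal F)+\gamma)\sqrt n . \tag{10}$$

There are at most $2^{2^{l+2}}$ sets $\{\rho_f=l\}$. Each contains more than $10\cdot2^l$ sample points with probability at most $\exp((2(e-1)-10)2^l)$. Thus, with probability at least $3/4$,

$$\#\{k\le n:\rho_f(X_k)<l\}\le10\cdot2^l\quad\text{for all }f\text{ and }l. \tag{11}$$

For every integer $r\ge0$ we have, pointwise,

$$|f-f_r|\le|f-f_\rho|+\sum_{r<l\le\rho}\tau_l+\sum_{\rho<l\le r}|d_l| .$$

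Evaluate this at $X_k$ with $r=r(k)$, and sum over $k\in J$. By sparsity, the middle terms total at most $320\sum_l2^l\tau_l\le C\gamma\sqrt n$. On the event (11), the last terms total at most the quantity subtracted in (9). By (10) and Markov's inequality,

$$\mathbb P(V_n>A\sqrt n)\le1/2\quad(n\ge n_0),\qquad A=C(\kappa(\mathcal F)+\gamma).$$

Put $t_0=A\sqrt{n_0}$. We claim that $\mathbb P(V_m>t)\le2A^2m/t^2$ for all $m\ge1$ and $t\ge t_0$. This is trivial for $m>t^2/A^2$. Otherwise, $V_{\lfloor t^2/A^2\rfloor}$ dominates the maximum of $h=\lfloor t^2/(A^2m)\rfloor$ independent copies of $V_m$. Hence $(1-\mathbb P(V_m>t))^h\ge1/2$, and $\mathbb P(V_m>t)\le1/h\le2A^2m/t^2$.

To obtain (4), condition on the $Y_k$ and apply the claim with $m=\#\{k\le n:Y_k\in B\}$, whose mean is $nQ(B)$. Lemma 2.3 is proved. □

**Theorem 2.1.** *If $\mathcal F$ has a chain of size $\gamma$, then*

$$\kappa(\mathcal F\otimes\mathcal G)\le C\Big[M(\mathcal G)\big(\kappa(\mathcal F)+\gamma\big)+\sup_{f\in\mathcal F}\sum_{l\ge1}N(d_l(f))\Big]. \tag{12}$$

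*Proof.* Denote the bracket by $\Gamma$ and assume that it is finite. Let $l_n$ be the least integer with $2^{l_n}\ge n$. For $1\le l\le l_n$, apply Lemma 2.2 to every value of $d_l$, with $m=8\cdot2^l$. The total probability of failure is at most $6\sum_{l\ge1}2^{-6\cdot2^l}<1/8$.

Outside this exceptional event, fix $f$ and $g$, and let $I_l$ be the sets given by the lemma. They satisfy $|I_l|\le160\cdot2^l$. Let $r(k)$ be the least $l<l_n$ with $k\in I_{l+1}$, and put $r(k)=l_n$ if there is none. The map $r$ is sparse, and

$$\sum_{k\le n}\varepsilon_kf(X_k)g(Y_k)=\sum_{l=1}^{l_n}\ \sum_{k\notin I_1\cup\dots\cup I_l}\varepsilon_kd_l(X_k)g(Y_k)+\sum_{k\le n}\varepsilon_k(f-f_{r(k)})(X_k)g(Y_k). \tag{13}$$

By (7), $|d_l(X_k)g(Y_k)|\le CM\|d_l\|_2\sqrt{n/2^l}$ for $k\notin I_l$. The $l$-th inner sum in (13) differs from the sum in (8) by at most $C2^l$ such terms. The double sum is therefore at most, in absolute value,

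$$\sqrt n\sum_l\big(N(d_l)+CM2^{l/2}\|d_l\|_2\big)\le C\Gamma\sqrt n .$$

Split the last sum in (13) over the sets $L_j(g)\cap S$ and $L_j(g)\setminus S$, with $S$ as in Lemma 2.1. By (9), its absolute value is at most

$$\sum_j2^{j+1}\big(\nu_{L_j(g)\cap S}+\nu_{L_j(g)\setminus S}\big)+40\sum_{l=1}^{l_n}2^l\sum_j2^j\max_{k\in L_j(g)\setminus I_l}|d_l(X_k)| .$$

The second term is at most $CM\gamma\sqrt n$ by (7). The first does not depend on $f$. By Lemmas 2.1 and 2.3, its supremum over $g$ has expectation at most

$$CM(\kappa(\mathcal F)+\gamma)\sqrt n+Ct_0E\max_{k\le n}G(Y_k).$$

Here $E\max_{k\le n}G(Y_k)=o(\sqrt n)$, because $G\in L_2$.

Let $W_n$ be the supremum over $f,g$ of the absolute value of (13). We have shown that $\mathbb P(W_n>C\Gamma\sqrt n)\le1/4$ for all large $n$. For such $n$ and any integer $h\ge1$, split a sample of size $nh$ into $h$ blocks. Lévy's inequality gives

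$$1-\big(1-\mathbb P(W_n>C\Gamma\sqrt{nh})\big)^h\le1/2 .$$

Thus $\mathbb P(W_n>C\Gamma\sqrt{nh})\le1/h$. Integrating this tail bound yields (12). Theorem 2.1 is proved. □

It remains to construct suitable chains. Recall that $\|\cdot\|_{2,1}$ is a norm and equals $\frac12\int_0^1f^*(u)u^{-1/2}du$, where $f^*$ is the decreasing rearrangement of $|f|$.

**Lemma 2.4.** *Let $\mathcal F$ be centred, and let $w(\mathcal F)\le\gamma$ with $0<\gamma<\infty$. Then $\mathcal F$ has a chain of size $C\gamma$. If also $\sup_f\|f\|_{2,1}\le\beta$, the chain can be chosen so that*

$$\sup_f\sum_{l\ge1}\|d_l(f)\|_{2,1}\le C(\beta+\gamma). \tag{14}$$

*Proof.* Take the partitions from (B). To make the cells Borel, order them by increasing diameter and assign $f$ to the first cell whose $L_2$-closure contains it. This does not increase $\operatorname{diam}A_l(f)$. Since $\|f\|_2\le C\gamma$, choosing one member of each cell proves the first assertion.

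For the second, assume $\beta\ge\gamma$. Given $f$, put $p_j=P(|f|>2^j)$. Arrange the positive numbers $2^{j+1}\sqrt{p_j}$ as $b_1\ge b_2\ge\dots$, with corresponding levels $j_1,j_2,\dots$. Then $\sum b_i\le4\beta$. Define

$$f^{[m]}=\sum_{i\le m}f\,I(2^{j_i}<|f|\le2^{j_i+1}),\qquad e_m(f)=\Big(m\sum_{i>m}b_i^2\Big)^{1/2}+\sum_{i\le m}b_i\sqrt{i/m}.$$

If $f=0$ almost everywhere, both are taken to be zero. Clearly $\sqrt m\,\|f-f^{[m]}\|_2\le e_m(f)$.

We claim that for $f,f'\in\mathcal F$,

$$\|f^{[m]}-f'^{[m]}\|_{2,1}\le C\big(\sqrt m\,\|f-f'\|_2+e_m(f)+e_m(f')\big). \tag{15}$$

Put $\phi=f^{[m]}-f'^{[m]}$. Let $U$ be the union of the intervals $[2p_{j_i}i/m,\,2p_{j_i}]$, $i\le m$, and of the analogous intervals for $f'$. Then $\int_Udu/u\le2\sum_{i\le m}\log(m/i)\le2m$. Consequently

$$\int_U\phi^*(u)u^{-1/2}du\le\sqrt{2m}\,\|\phi\|_2\le\sqrt2\big(\sqrt m\,\|f-f'\|_2+e_m(f)+e_m(f')\big).$$

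Outside $U$ we use $\phi^*(u)\le(f^{[m]})^*(u/2)+(f'^{[m]})^*(u/2)$ and

$$(f^{[m]})^*(u/2)\le\sum_{i\le m}2^{j_i+1}I(u<2p_{j_i})=\sum_{i\le m}2^{j_i+1}I(u<2p_{j_i}i/m).$$

The integral of the last expression against $u^{-1/2}$ is at most $2\sqrt2\,e_m(f)$. The same bound holds for $f'$, and (15) follows.

Let $h=\lceil\beta^2/\gamma^2\rceil$ and $m_l=h2^l$. Monotonicity of $(b_i)$ gives

$$\Big(\sum_{i>m_l}b_i^2\Big)^{1/2}\le\sum_{l'\ge l}\sqrt{m_{l'}}\,b_{m_{l'}},\qquad \sum_{l\ge1}m_lb_{m_l}\le2\sum_ib_i .$$

Summing geometric series, we obtain

$$\sum_{l\ge1}e_{m_l}(f)\le C\beta . \tag{16}$$

In each cell $A\in\mathcal A_l$ choose $f_A$ with $e_{m_l}(f_A)\le\inf_Ae_{m_l}+2^{-l}\beta$, and set $f_l=f_A^{[m_l]}$ for $f\in A$. Then

$$2^{l/2}\|f-f_l\|_2\le2^{l/2}\operatorname{diam}A_l(f)+h^{-1/2}\big(e_{m_l}(f)+2^{-l}\beta\big).$$

By (16), this chain has size $C\gamma$. By (15) and (16),

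$$\sum_{l\ge1}\|f_l-f^{[m_l]}\|_{2,1}\le C(\sqrt h\,\gamma+\beta)\le C\beta .$$

Finally, $\|f^{[m_1]}\|_{2,1}+\sum_{l\ge2}\|f^{[m_l]}-f^{[m_{l-1}]}\|_{2,1}\le\sum b_i\le4\beta$. The triangle inequality gives (14). Lemma 2.4 is proved. □

## 3. Sequential uniform central limit theorem

We now allow joint laws $H$, with marginals $P$ and $Q$, that satisfy

$$H\le c\,(P\times Q)\quad\text{for some }c<\infty. \tag{17}$$

This includes $\mathcal H$. It also includes every joint law for which $Y_k$ takes finitely many values. We first treat the product class.

**Theorem 3.1.** *Let $\mathcal F$ and $\mathcal G$ be centred admissible Donsker classes for $P$ and $Q$, respectively. Assume one of the following:*

*(a) $M(\mathcal G)<\infty$ and $T(\mathcal G)<\infty$;*

*(b) $M(\mathcal G)<\infty$ and $\sup_f\|f\|_{2,1}<\infty$;*

*(c) $\mathcal F$ is uniformly bounded and $\sup_g\|g\|_{2,1}<\infty$.*

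*Then $\mathcal F\otimes\mathcal G$ is $H$-Donsker for every $H$ satisfying (17).*

*Proof.* A uniformly bounded class has finite $M$, so (c) follows from (b) by exchanging the classes. If $M(\mathcal G)=0$, then $G=0$ almost surely and there is nothing to prove. In the remaining cases we first show that

$$\kappa(\mathcal F_\delta\otimes\mathcal G)\to0,\qquad\delta\to0. \tag{18}$$

Since $\mathcal F$ is Donsker, both $\kappa(\mathcal F_\delta)$ and $\gamma_\delta=w(\mathcal F_\delta)+\delta$ tend to zero.

In case (a), conditioning on the $X_k$ gives $N(d)\le T(\mathcal G)\|d\|_2$. Lemma 2.4 and Theorem 2.1, applied to $\mathcal F_\delta$, then give (18).

In case (b) we use a form of the classical multiplier inequality (compare [4, Lemma 2.9.1]): for every $\eta>0$ there is $c_\eta<\infty$, depending on $\mathcal G$, with

$$N(d)\le\eta\|d\|_{2,1}+c_\eta\|d\|_2 . \tag{19}$$

To prove it, choose $\zeta>0$ with $\kappa(\mathcal G_\zeta)<\eta$. Then $\sqrt m\,\kappa_m(\mathcal G_\zeta)\le\eta\sqrt m+c'$ for all $m\ge1$ and some $c'<\infty$. Absorb the sign of $d(X_k)$ into $\varepsilon_k$ and write $|d|=\int_0^\infty I(|d|>t)\,dt$. This gives

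$$\sqrt n\,\kappa_n(\{d\}\otimes\mathcal G_\zeta)\le\eta\sqrt n\,\|d\|_{2,1}+c'E\max_{k\le n}|d(X_k)|\le\sqrt n\,\big(\eta\|d\|_{2,1}+c'\|d\|_2\big).$$

A finite $\zeta$-net of $\mathcal G$ adds only a multiple of $\|d\|_2$ to $N(d)$, which proves (19).

Put $\beta=2\sup_f\|f\|_{2,1}$. By Lemma 2.4, Theorem 2.1 and (19),

$$\kappa(\mathcal F_\delta\otimes\mathcal G)\le C\big[M(\mathcal G)(\kappa(\mathcal F_\delta)+\gamma_\delta)+\eta(\beta+\gamma_\delta)+c_\eta\gamma_\delta\big].$$

Letting first $\delta\to0$ and then $\eta\to0$ proves (18).

Next fix $f\in\mathcal F$. Contraction gives, for $u>0$,

$$\kappa(\{f\}\otimes\mathcal G_\zeta)\le u\,\kappa(\mathcal G_\zeta)+2N\big(fI(|f|>u)\big).$$

The last term tends to zero as $u\to\infty$, by the bound on $N$ available in either case. Hence $\kappa(\{f\}\otimes\mathcal G_\zeta)\to0$ as $\zeta\to0$.

Let $f'$ be a nearest point to $f$ in a finite $\delta$-net of $\mathcal F$, and $g'$ a nearest point to $g$ in a finite $\zeta$-net of $\mathcal G$. Then

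$$f\otimes g-f'\otimes g'=(f-f')\otimes g+f'\otimes(g-g').$$

Choosing $\delta$ and then $\zeta$, we can make $\kappa$ of the class of these differences arbitrarily small under $P\times Q$.

Finally, take $\lceil2cn\rceil$ observations from $P\times Q$ and accept each with conditional probability $c^{-1}dH/d(P\times Q)$. With probability tending to one, at least $n$ are accepted. Given the acceptance indicators, the accepted observations are independent with law $H$. Deleting terms does not increase a Rademacher average. So, for any class, $\kappa$ under $H$ is at most $\sqrt{2c}$ times $\kappa$ under $P\times Q$. The criterion in (A) now applies under $H$. Theorem 3.1 is proved. □

Say that *the sequential central limit theorem holds for $(\mathcal F,\mathcal G)$* if

$$\Delta_n\Rightarrow\Delta\quad\text{in }l^\infty(\mathcal D), \tag{20}$$

where $\Delta$ is a tight centred Gaussian field with covariance

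$$E\,\Delta(s;f,g)\Delta(t;f',g')=\min(s,t)\operatorname{cov}_H(f\otimes g,\,f'\otimes g').$$

Under $\mathcal H$ this is the Kiefer–Müller covariance $\min(s,t)\,P(ff')\,Q(gg')$. In the main theorem, the probability space $(\mathfrak X,P)$ varies together with $\mathcal F$.

**Theorem 3.2.** *Let $\mathcal G\subset\mathcal L_2(Q)$ be a centred admissible class, let $\mathcal H$ hold, and let $\mathcal F$ range over centred admissible Donsker classes.*

*(a) Convergence (20) holds for every $\mathcal F$ if and only if $\mathcal G$ is Donsker, $M(\mathcal G)<\infty$ and $T(\mathcal G)<\infty$.*

*(b) It holds for every $\mathcal F$ with $\sup_f\|f\|_{2,1}<\infty$ if and only if $\mathcal G$ is Donsker and $M(\mathcal G)<\infty$.*

*(c) It holds for every uniformly bounded $\mathcal F$ if and only if $\mathcal G$ is Donsker and $\sup_g\|g\|_{2,1}<\infty$.*

*In each case the conditions are sufficient under every joint law satisfying (17), and they remain necessary if only countable classes $\mathcal F$ are considered.*

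*Proof.* *Step 1: sufficiency.* For centred classes,

$$\Delta_n(s;f,g)=n^{-1/2}\sum_{k\le ns}\big(f(X_k)g(Y_k)-H(f\otimes g)\big)-R_n(s;f,g), \tag{21}$$

where $R_n(s;f,g)=\big(n^{-1/2}\sum_{k\le ns}f(X_k)\big)Q_{\lfloor ns\rfloor}g$. Suppose that both classes are Donsker. By (A), the first factor of $R_n$ is $O_p(1)$ uniformly in $(s,f)$. Also $\sup_{j\ge j_0}\sup_g|Q_jg|\to0$ almost surely as $j_0\to\infty$. For fixed $j_0$, the supremum of $|R_n|$ over $ns<j_0$ is $O_p(n^{-1/2})$. Hence

$$\sup_{\mathcal D}|R_n|=o_p(1). \tag{22}$$

By Theorem 3.1 and (A), the first term in (21) converges to $\Delta$. This proves all the sufficiency assertions.

*Step 2: $\mathcal G$ must be Donsker.* Let $X_k=\varepsilon_k$, and let $\mathcal F$ consist of the identity function. At $s=1$ process (1) equals $n^{-1/2}\sum_{k\le n}(\varepsilon_k-\bar\varepsilon_n)g(Y_k)$, where $\bar\varepsilon_n$ is the mean of the signs. By (20), $\mathcal G$ is totally bounded in $L_2$ and this process is asymptotically $L_2$-equicontinuous [4, Example 1.5.10].

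Equicontinuity persists when $g(Y_k)$ is replaced by the symmetric variable $g(Y_k)-g(Y_k')$, where $(Y'_k)$ is an independent copy. With probability tending to one, $|\varepsilon_k-\bar\varepsilon_n|\ge1/2$ for all $k\le n$. The contraction principle for tails [8, Theorem 4.4], applied conditionally on the signs, shows that $n^{-1/2}\sum_k(g(Y_k)-g(Y'_k))$ is asymptotically equicontinuous. Conditioning on $(Y_k)$ and using Chebyshev's inequality gives

$$\Big(1-\frac{\delta^2}{t^2}\Big)\mathbb P\Big(\sup_{\mathcal G_\delta}\Big|\sum_{k\le n}g(Y_k)\Big|>2t\sqrt n\Big)\le\mathbb P\Big(\sup_{\mathcal G_\delta}\Big|\sum_{k\le n}(g(Y_k)-g(Y_k'))\Big|>t\sqrt n\Big).$$

So $\mathcal G$ is Donsker, and we assume this from now on.

*Step 3: reduction to finite classes.* The counterexamples are in the spirit of [5]. Suppose that for each $h\ge1$ there is a finite class $\mathcal F^{h}$, on some probability space, with

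$$\kappa^*(\mathcal F^h)\le2^{-h},\qquad\kappa^*(\mathcal F^h\otimes\mathcal G)\ge h .$$

Form the product of these spaces and add an independent random sign $\sigma$. The class $\mathcal F=\bigcup_h\sigma\mathcal F^h$ is countable and centred. It is Donsker by (A), since the part with $h>h_0$ has $\kappa^*\le2^{-h_0}$. But $\kappa^*(\mathcal F\otimes\mathcal G)=\infty$, so the product class is not Donsker. By (21) and (22), convergence (20) fails.

After rescaling, it therefore suffices to find finite classes $\mathcal F$ with $\kappa^*(\mathcal F)\le C$ and $\kappa^*(\mathcal F\otimes\mathcal G)$ arbitrarily large. For (b) their members must have $L_{2,1}$-norm at most one, and for (c) supremum norm at most one.

*Step 4: necessity of $T(\mathcal G)<\infty$ in (a).* Let $(a_i)_{i\le n}$ be a unit vector. Take $X$ uniform on $[n]$ and $f(i)=\sqrt n\,a_i$, so that $\kappa^*(\{f\})\le1$. Each $i$ occurs among $X_1,\dots,X_n$ with the same probability, which is at least $1/2$. Keeping only first occurrences and applying Jensen's inequality gives

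$$\kappa_n(\{f\}\otimes\mathcal G)\ge\tfrac12E\sup_g\Big|\sum_{i\le n}a_i\varepsilon_ig(Y_i)\Big|.$$

The right side is unbounded if $T(\mathcal G)=\infty$.

*Step 5: necessity of $M(\mathcal G)<\infty$ in (a) and (b).* Fix $L$, and put $n=\sum_{i=0}^L4^i$ and $q_i=4^i/n$. On $\{0,\dots,L\}\times[R]$, give the point $(i,x)$ probability $q_i/R$. Let $\mathcal F$ consist of all functions

$$\sum_{i=0}^L\pm\,q_i^{-1/2}I_{\{(i,x_i)\}},\qquad x_0,\dots,x_L\in[R].$$

Their $L_{2,1}$-norms are at most $(L+1)/\sqrt R$, which is at most one for large $R$.

For sample size $m$ put $U_z=\sum_{k\le m}\varepsilon_kI(X_k=z)$. First and fourth moments give

$$E\max_x|U_{(i,x)}|\le\min\big\{mq_i,\ (mq_i+3m^2q_i^2/R)^{1/4}\big\}.$$

Thus, for large $R$ and all $m$,

$$\kappa_m(\mathcal F)\le\sum_{i=0}^L\min\{(mq_i)^{1/2},(mq_i)^{-1/4}\}+(L+1)(3/R)^{1/4}\le C .$$

Let $\Omega_i$ be the event that $X_1,\dots,X_n$ are distinct and at least $4^i$ of them have first coordinate $i$. A binomial variable with integer mean has that mean as a median, so $\mathbb P(\Omega_i)\ge1/4$ for large $R$. When the $X_k$ are distinct, $f$ can select any one sample point for each value of the first coordinate, with either sign. Conditioning on the $X_k$ and then using Jensen's inequality, we get

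$$\kappa_n(\mathcal F\otimes\mathcal G)\ge E\sup_g\sum_{i\le L}I_{\Omega_i}2^{-i}\max_{k\in D_i}|g(Y_k)|\ge\frac14E\sup_g\sum_{i\le L}2^{-i}\max_{k\in D_i}|g(Y_k)| .$$

As $L\to\infty$, the right side increases to $M(\mathcal G)/4$.

*Step 6: necessity in (c).* Fix $n\ge2$ and take $X$ uniform on $[R]$, where $R\ge n^5$. Let $\mathcal F$ consist of all functions $\sum_{j\le n}\pm j^{-1/2}I_{\{x_j\}}$ with distinct $x_j$. They are bounded by one. For sample size $m$,

$$\sup_f\Big|\sum_{k\le m}\varepsilon_kf(X_k)\Big|\le\min\Big\{m,\ 2\sqrt{\min(m,n)}\,\max_x|U_x|\Big\}.$$

If $m\ge n^2$, the fourth moment bound gives $\kappa_m(\mathcal F)\le2\sqrt n\,(1/m+3/R)^{1/4}\le3$. If $m<n^2$, ties have probability at most $m^2/R$, so $\kappa_m(\mathcal F)\le2+m^{5/2}/R\le3$.

With probability at least $1/2$, the points $X_1,\dots,X_n$ are distinct. On this event, $f$ can assign weight $\pm j^{-1/2}$ to the $j$-th largest value of $|g(Y_k)|$. Since $\sum_{j\le m}j^{-1/2}\ge\sqrt m$, we have for every $g\in\mathcal G$

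$$\kappa_n(\mathcal F\otimes\mathcal G)\ge\frac12E\int_0^\infty\sqrt{Q_n(|g|>t)}\,dt .$$

By Fatou's lemma, the lower limit of the right side as $n\to\infty$ is at least $\|g\|_{2,1}/2$. Step 3 therefore applies if $\sup_g\|g\|_{2,1}=\infty$. Theorem 3.2 is proved. □

**Corollary 3.1.** *Let (17) hold, let $\mathcal F$ be a centred admissible $P$-Donsker class, and let $\mathcal G=\{I_B-Q(B):B\in\mathcal C\}$ for an admissible class of sets $\mathcal C$. Then (20) holds in each of the following cases:*

*(i) $\mathcal C$ is a Vapnik–Chervonenkis class;*

*(ii) $\mathcal C$ is $Q$-Donsker and $\sup_f\|f\|_{2,1}<\infty$. The latter holds if $\sup_fP|f|^q<\infty$ for some $q>2$.*

*Proof.* In both cases $\mathcal G$ is Donsker and $M(\mathcal G)\le2$. In case (i), the $L_2$ covering numbers of $\mathcal C$ are polynomial uniformly over probability measures [4, Theorem 2.6.4]. Dudley's entropy bound, applied to the measure with masses $a_k^2$ at the points $Y_k$, gives $T(\mathcal G)<\infty$. Apply parts (a) and (b) of Theorem 3.2. □

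**Remark 3.1.** Let $Y_k$ be the indicator of an event of probability $p\in(0,1)$, and let $\mathcal C=\{\{1\}\}$. Then (17) holds with $c=1/\min(p,1-p)$. Finite bracketing integrals imply the Donsker property [12]. Dividing (1) by $\sqrt{p_n(1-p_n)}$, where $p_n=Q_n\{1\}$, we recover Theorem 3.2 of [2] from Corollary 3.1(i). Admissibility is unnecessary in this special case, since [4, Example 2.10.10] can replace Theorem 3.1 in Step 1.

**Remark 3.2.** The envelope and the laws of the individual functions do not determine whether $M(\mathcal G)$ is finite. Let $Q$ be uniform on $(0,1]$. Let $G=2^i/i$ on $B_i=(4^{-i-1},4^{-i}]$ for $i\ge1$, and $G=0$ elsewhere, so that $G\in L_2\setminus L_{2,1}$. Put

$$\mathcal G'=\{GI_{\{y\}}:y\in(0,1]\},\qquad\mathcal G''=\{GI_A:\ A\text{ finite},\ |A\cap B_i|\le1\text{ for all }i\}.$$

Both classes have envelope $G$ and consist of null functions. Both are Donsker, because the expected supremum of $\sum_{k\le n}g(Y_k)$ is at most $\sum_i(2^i/i)\min(1,n4^{-i})=o(\sqrt n)$.

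We have $T(\mathcal G')\le\|G\|_2$. Also $M(\mathcal G')=E\sup_i2^{-i}\max_{D_i}G(Y_k)$ is finite, since this supremum exceeds $t$ with probability at most $C\|G\|_2^2/t^2$. So (20) holds for $\mathcal G'$ with every centred admissible Donsker class, although its envelope is not in $L_{2,1}$. On the other hand,

$$M(\mathcal G'')\ge\sum_{i\ge1}i^{-1}\,\mathbb P(Y_k\in B_i\text{ for some }k\in D_i)=\infty .$$

Thus $\mathcal G''$ satisfies the condition in Theorem 3.2(c), but not the one in (b).

The conditions in (a) and (b) also differ. Steps 3 and 6, applied to one centred function $g\in L_2\setminus L_{2,1}$, produce a uniformly bounded Donsker class whose product with $g$ is not Donsker. That class has finite $M$, and by Theorem 3.1(a) it has infinite $T$.
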